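# Dimension-free spatial branching for adaptive robust optimization with objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage robust problems with uncertain costs and mixed-integer convex recourse can be solved by combining a convex hull relaxation with spatial branching on the first stage. We ask how many leaves this approach needs to close a relative gap ε when any linear disjunction may be used. We consider compact instances with a continuous first stage, nonnegative costs, and K ≥ 2 feasible assignments of the integer recourse variables. Branching on the n first-stage variables can require $(2\varepsilon)^{-n}$ leaves, already for K = 2. In contrast, for fixed K, one polyhedral disjunction with $O(\varepsilon^{-2(K-1)})$ terms always suffices. This bound depends on no dimension and no Lipschitz constant, and it allows a discontinuous worst-case cost. The exponent is exact: linear instances depending on ε attain it, and fixed convex instances come arbitrarily close to it. For binary trees of hyperplane splits, we obtain the optimal order $\varepsilon^{-2}$ when K = 2, and a dimension-free polynomial bound for every fixed K.

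**Keywords:** two-stage robust optimization, hull relaxation, spatial branch-and-bound, general disjunctions, worst-case analysis

## 1 Introduction

In two-stage robust optimization, introduced in Ben-Tal et al (2004), some decisions are fixed before the uncertain data are observed and the others are chosen afterwards. When only the costs are uncertain, the problem reads

$$v^*=\min_{x\in\mathcal X}\ \max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(x)} f(\xi,x,y).\tag{2SRO}$$

For binary linking variables, exact methods that branch on the first stage alone were given in Kämmerling and Kurtz (2020) and Arslan and Detienne (2022). Continuous linking variables and convex constraints were treated in Detienne et al (2021). Their algorithm convexifies the feasible set over a box of first-stage decisions and then splits the box along one coordinate. They establish convergence in the limit. With a positive tolerance, they obtain finite termination unless the iterates approach a discontinuity of the worst-case cost. They give no bound on the size of the tree.

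Tree sizes are better understood in neighbouring fields. In integer programming, branching on variables can be exponentially weaker than branching on general disjunctions (Jeroslow (1974), Basu et al (2022)), but the latter also needs exponentially many leaves in the worst case (Dey et al (2023)). For spatial branching, the usual analysis counts small boxes around a minimizer (Du and Kearfott (1994)). The convergence order on which it rests was studied for two-stage stochastic programs in Robertson et al (2025). Random stochastic binary programs were analyzed in Dey et al (2026). For (2SRO), the number of recourse policies needed is bounded in terms of the dimension in Hanasusanto et al (2015) and Kurtz (2024), but this does not control the number of leaves.

A simple example shows that the tree of Detienne et al (2021) can be exponential in the number of continuous first-stage variables. We ask whether this is caused by the hull relaxation or only by the boxes. In other words, *how many leaves does the hull relaxation need if the first-stage set may be split in any direction?*

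We answer this question for nonnegative costs, in terms of the number K of feasible assignments of the integer recourse variables. For fixed K, the worst-case number of polyhedral pieces needed to close a relative gap ε is

$$\Theta\big(\varepsilon^{-2(K-1)}\big),$$

with constants depending on K only. The same order governs the number of scenarios needed in the master problem of Zeng and Zhao (2013). If the pieces must be the leaves of a binary tree, the order is unchanged for K = 2. For larger K we prove a dimension-free polynomial bound, but we do not determine the best exponent. We are not aware of earlier dimension-free bounds for this relaxation. Since K can be exponential in the number of binary recourse variables, the upper bounds are informative mainly when there are few discrete and many continuous decisions.

Section 2 states the assumptions and treats branching on variables. Section 3 constructs the disjunctions and the trees, and Section 4 proves the lower bounds. The classical results we use are recalled in Appendix A.

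**Notations** We write $[K]=\{1,\dots,K\}$ and $r=K-1$. The unit simplex of $\mathbb R^K$ is $\Delta$, the unit vectors are $e^k$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors are componentwise. The closed Euclidean ball with center $z$ and radius $t$ is $B(z,t)$. For an ellipsoid $E$, the set $tE$ is its dilation about its own center. Throughout, $\varepsilon\in(0,1)$.

## 2 Problem description

### 2.1 General setting

Let $S=\{(x,y):x\in\mathcal X,\ y\in\mathcal Y(x)\}$. We call each feasible assignment of the integer recourse variables a *mode*.

**Assumption 1** (Convexity) *The sets $\mathcal X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^d$ are nonempty, compact and convex. The set $S$ is the union of $K\ge2$ nonempty compact convex sets $S_1,\dots,S_K$, one per mode. The function $f$ is continuous on $\Xi\times S$, concave in $\xi$, and convex in $(x,y)$ on each $S_k$.*

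**Assumption 2** (Complete recourse) *$\mathcal Y(x)\neq\emptyset$ for all $x\in\mathcal X$.*

**Assumption 3** (Nonnegative costs) *$f\ge0$ on $\Xi\times S$.*

An *instance* is a problem (2SRO) satisfying these assumptions. A mode may be infeasible on part of $\mathcal X$, so the worst-case cost may be discontinuous in $x$. Bounded integer first-stage variables can be handled by applying our results to each of their assignments.

Let $Q(x,\xi)=\min_{y\in\mathcal Y(x)}f(\xi,x,y)$. The bound of a closed set $C\subseteq\mathcal X$ is

$$\mathrm{LB}(C)=\max_{\xi\in\Xi}\ \min_{x\in C}\ Q(x,\xi),\qquad \mathrm{LB}(\emptyset)=+\infty.\tag{1}$$

*Remark 1* In Detienne et al (2021), the cost is made linear in the decisions by means of epigraph variables, and its worst case is minimized over the convex hull of the feasible points with $x\in C$. Exchanging the minimum and the maximum (Theorem 1) gives (1). Their implementation convexifies over a box and imposes $x\in\mathcal X$ afterwards, which can only decrease the bound. Our lower bounds on the number of leaves therefore apply to it. Our upper bounds concern (1), where the constraints of $\mathcal X$ enter the convexification.

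We say that $\xi$ *serves* $x$ if $Q(x,\xi)\ge(1-\varepsilon)v^*$. A closed set $C$ is *fathomed* if $\mathrm{LB}(C)\ge(1-\varepsilon)v^*$, that is, if one scenario serves all its points. An algorithm with relative tolerance ε can discard only such sets, whatever its incumbent. We compare three quantities:

- $N_{\rm scen}(\varepsilon)$ is the least number of scenarios that together serve $\mathcal X$;
- $N_{\rm cov}(\varepsilon)$ is the least number of fathomed sets $\mathcal X\cap P$, with $P$ a polyhedron, that cover $\mathcal X$;
- $N_{\rm tree}(\varepsilon)$ is the least number of leaves of a binary tree with root $\mathcal X$, splits of the form $a^Tx\le b\ \vee\ a^Tx\ge b$, and all leaves fathomed.

By definition, $N_{\rm scen}\le N_{\rm cov}\le N_{\rm tree}$. The master problem of column-and-constraint generation over a finite set $\Xi'$ has value $\min_x\max_{\xi\in\Xi'}Q(x,\xi)$. Hence $N_{\rm scen}$ is also the number of scenarios in the smallest master problem that closes the gap.

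### 2.2 Special case: branching on variables

**Proposition 1** (Boxes) *For every $n$, there is a linear instance with $\mathcal X=[0,1]^n$, one uncertain parameter and one binary recourse variable, for which every cover of $\mathcal X$ by fathomed boxes has at least $(2\varepsilon)^{-n}$ members.*

*Proof* Let $\bar x$ be the mean of the coordinates of $x$. Take $\Xi=[0,1]$, $y\in\{0,1\}$ and the cost $1+(2y-1)(\bar x-\xi)$. The product $y\bar x$ is represented exactly by a continuous recourse variable and linear constraints. Then $Q(x,\xi)=1-|\bar x-\xi|$ and $v^*=1$.

A box with mean side length $w$ has bound $1-w/2$. If it is fathomed, then $w\le2\varepsilon$, and its volume is at most $(2\varepsilon)^n$ by the inequality of arithmetic and geometric means. □

In this example, the right branching direction can be read from the data. In general, the recourse depends on all $n$ directions, and the useful ones have to be computed.

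## 3 A price-based branching scheme

We attach to each weighting of the modes a scenario and $K$ affine functions of $x$. We then show that suitable averages of these objects fathom all of $\mathcal X$. Finally, we locate the right average by hyperplane splits.

### 3.1 Weighted problems

Fix an integer $m\ge2$ and let $\Gamma=\Delta\cap\frac1m\mathbb Z^K$. For $p\in\Gamma$, consider the convex problem

$$\min_{x,(y^k)}\Big\{\max_{\xi\in\Xi}\sum_{k:\,p_k>0}p_kf(\xi,x,y^k)\ :\ (x,y^k)\in S_k\text{ whenever }p_k>0\Big\}.\tag{W$_p$}$$

This is the weighted form of the finite adaptability problem in Hanasusanto et al (2015), with the modes and the weights frozen. Its value is $+\infty$ if it is infeasible, and is finite when $p$ is a unit vector.

Let $\hat v$ be the least of these values over $p\in\Gamma$, attained at a first-stage decision $\hat x$. An average is at least a minimum, so

$$v^*\le\max_{\xi\in\Xi}Q(\hat x,\xi)\le\hat v.$$

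If $\hat v=0$, the root is fathomed. Otherwise, **we scale $f$ so that $\hat v=1$** for the rest of this section. It then suffices to construct sets with bound at least $1-\varepsilon$. Put $\tau=1-1/m$.

The next lemma prices the requirement that all modes share the same $x$, as is done for scenarios in the dual decomposition of Carøe and Schultz (1999).

**Lemma 1** (Prices) *For each $p\in\Gamma$, there are $\xi^p\in\Xi$ and affine functions $\ell^p_1,\dots,\ell^p_K$ such that*

$$\ell^p_k(x)\le f(\xi^p,x,y)\quad\forall k,\ \forall (x,y)\in S_k,\qquad\quad\sum_kp_k\ell^p_k(x)\ge\tau\quad\forall x,$$

*and $\ell^p_k=0$ whenever $p_k=0$.*

*Proof* For $p_k=0$, the choice $\ell^p_k=0$ is valid by Assumption 3. Let $k$ now range over the support of $p$. Consider

$$L=\sum_kp_k\big[f(\xi,x^k,y^k)-(\pi^k)^Tx^k\big],$$

where $(x^k,y^k)\in S_k$, $\xi\in\Xi$ and $\sum_kp_k\pi^k=0$. The terms in $\pi$ cancel if all $x^k$ coincide. Otherwise, their supremum over $\pi$ is $+\infty$. Thus the minimum over $(x^k,y^k)_k$ of $\sup_{\xi,\pi}L$ is the value of (W$_p$), which exceeds $\tau$.

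By Theorem 1, some $(\xi^p,\pi)$ satisfies $L\ge\tau$ on all of $\prod_kS_k$. Set

$$\alpha_k=\min_{(x,y)\in S_k}\big[f(\xi^p,x,y)-(\pi^k)^Tx\big],\qquad\ell_k^p(x)=\alpha_k+(\pi^k)^Tx .$$

The first inequality holds by construction, and $\sum_kp_k\ell^p_k(x)=\sum_kp_k\alpha_k\ge\tau$. □

Define $c^p_k(x)=\max\{\ell^p_k(x),0\}$. Then $c^p(x)\ge0$ and $p^Tc^p(x)\ge\tau$.

**Lemma 2** (Mixing) *Let $\theta$ be a probability vector on $\Gamma$ and let $C\subseteq\mathcal X$ be closed. If $\sum_p\theta_pc^p(x)\ge(1-\varepsilon)\mathbf 1$ for all $x\in C$, then $\mathrm{LB}(C)\ge1-\varepsilon$. Moreover, the scenario $\sum_p\theta_p\xi^p$ serves all of $C$.*

*Proof* For $(x,y)\in S_k$, concavity in $\xi$, Lemma 1 and Assumption 3 give

$$f\Big(\sum_p\theta_p\xi^p,x,y\Big)\ge\sum_p\theta_pf(\xi^p,x,y)\ge\sum_p\theta_pc^p_k(x).\qquad\square$$

### 3.2 Polyhedral covers

Triangulate $\Delta$ as in Theorem 2. For fixed $x$, extend $p\mapsto c^p(x)$ affinely over each simplex of the triangulation. This gives a continuous map $c(\cdot,x):\Delta\to\mathbb R^K_+$. We call $\lambda\in\Delta$ *balanced at $x$* if $c_k(\lambda,x)=\min_jc_j(\lambda,x)$ whenever $\lambda_k>0$.

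**Lemma 3** (Balanced weights) *For every $x\in\mathcal X$, a balanced $\lambda$ exists. Every balanced $\lambda$ satisfies*

$$c(\lambda,x)\ge\frac{\tau}{1+K/m}\,\mathbf 1 .$$

*Proof* Map $\lambda$ to the Euclidean projection of $\lambda-c(\lambda,x)$ onto $\Delta$. By Brouwer's theorem, this map has a fixed point $\lambda$. It satisfies $c(\lambda,x)^T(\mu-\lambda)\ge0$ for all $\mu\in\Delta$, so it is balanced.

Now let $\lambda$ be balanced, and put $c_{\min}=\min_kc_k(\lambda,x)$. Write $\lambda=\sum_p\theta_p\,p$ over the vertices of a simplex containing it. If $\theta_p>0$, then the support of $p$ lies in that of $\lambda$, and $p_k\le\lambda_k+1/m$ for all $k$. Since $c^p(x)\ge0$,

$$\tau\le\sum_p\theta_p\sum_{k:\,\lambda_k>0}p_kc_k^p(x)\le\sum_{k:\,\lambda_k>0}\Big(\lambda_k+\frac1m\Big)c_k(\lambda,x)\le\Big(1+\frac Km\Big)c_{\min}.\qquad\square$$

The loss in this lemma is multiplicative, so the size of the prices $\pi^k$ plays no role. This is why no Lipschitz constant appears below.

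**Proposition 2** (Dimension-free cover) *Every instance satisfies*

$$N_{\rm scen}(\varepsilon)\le(5K/\varepsilon)^{2(K-1)},\qquad N_{\rm cov}(\varepsilon)\le2^{K^2}(5K/\varepsilon)^{2(K-1)}.$$

*Each set of the cover is obtained by adding $K$ linear inequalities to $\mathcal X$.*

*Proof* Take $m=\lceil3K/\varepsilon\rceil$. Choose

- a simplex of the triangulation, with vertex set $\sigma$;
- a probability vector $\theta'$ on $\sigma$ whose entries are multiples of $1/(m+K)$;
- subsets $T_1,\dots,T_K$ of $\sigma$.

To this choice we associate the set

$$C=\Big\{x\in\mathcal X:\ \sum_{p\in T_k}\theta'_p\,\ell^p_k(x)\ge1-\varepsilon\quad\forall k\in[K]\Big\}.$$

By Lemma 2, $C$ is fathomed, by a scenario that depends on $(\sigma,\theta')$ only. There are at most $m^{r}(m+K+1)^{r}\le(5K/\varepsilon)^{2r}$ pairs $(\sigma,\theta')$, and $2^{K^2}$ choices of the subsets.

It remains to show that these sets cover $\mathcal X$. Given $x$, take a balanced $\lambda=\sum_{p\in\sigma}\theta_p\,p$. The integers $\lceil m\theta_p\rceil$ sum to at most $m+K$. Increase one of them until the sum is $m+K$, and divide them all by $m+K$. This gives an admissible $\theta'\ge\theta/(1+K/m)$. By Lemma 3,

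$$\sum_{p\in\sigma}\theta'_pc^p(x)\ge\frac{1-1/m}{(1+K/m)^2}\,\mathbf 1\ge\Big(1-\frac{3K}m\Big)\mathbf 1\ge(1-\varepsilon)\mathbf 1.\tag{2}$$

Hence $x\in C$ for the choice $T_k=\{p\in\sigma:\ell^p_k(x)\ge0\}$. □

*Remark 2* The construction does not require knowing $v^*$. Its sets have bound at least $(1-\varepsilon)\hat v$, so they can be discarded against the incumbent $\hat x$. The same holds for the trees below. In particular, $(1-\varepsilon)\hat v\le v^*\le\hat v$.

### 3.3 Binary trees

The sets of Proposition 2 overlap and form one disjunction with many terms. We now restrict ourselves to hyperplane splits.

#### 3.3.1 Two modes

**Proposition 3** (Two bisections) *If $K=2$, then $N_{\rm tree}(\varepsilon)\le784/\varepsilon^2$.*

*Proof* Take $m=\lceil6/\varepsilon\rceil$ and $p^j=(1-j/m,\ j/m)$ for $j=0,\dots,m$. The affine function $\ell_1^{p^j}-\ell_2^{p^j}$ is nonnegative for $j=0$ and nonpositive for $j=m$. Bisect on $j$, branching on the sign of this function. This produces $m$ nodes. On each of them, for some $j$, we have $c_1^{p^j}\ge c_2^{p^j}$ and $c_1^{p^{j+1}}\le c_2^{p^{j+1}}$.

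Next, branch on the signs of the four functions $\ell^{p^j}_k$ and $\ell^{p^{j+1}}_k$. On each of the 16 resulting nodes,

$$D_t(x)=(1-t)\big(c_1^{p^j}-c_2^{p^j}\big)(x)+t\big(c_1^{p^{j+1}}-c_2^{p^{j+1}}\big)(x)$$

is affine in $x$, and $D_0\ge0\ge D_1$. A second bisection produces $m$ leaves, each with an index $i$ such that $D_{i/m}\ge0\ge D_{(i+1)/m}$.

For $x$ in such a leaf, $D_t(x)=0$ for some $t\in[i/m,(i+1)/m]$. Then $(1-t)p^j+tp^{j+1}$ is balanced at $x$. The weights $\theta'=(m-i,\ i+1)/(m+1)$ do not depend on $x$, and they are at least $(1-t,\ t)/(1+1/m)$. Thus (2) holds on the whole leaf, which is fathomed by Lemma 2. The number of leaves is at most $16m^2\le784/\varepsilon^2$. □

#### 3.3.2 Any number of modes

For larger $K$, we replace bisection by a cutting-plane method in the space of weights. The tree may learn only a bounded number of bits per iteration, and it must keep only a bounded number of cuts. Quantized cuts appear in Tsitsiklis and Luo (1987), and the removal of cuts in Vaidya (1996). The effect of removing a facet on the volume is studied in Reisner et al (2001). We prove the version we need.

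We first associate a bounded vector with each $\lambda\in\Delta$. Round the coordinates of $\lambda$ down to multiples of $1/m$, and give the missing mass to a largest coordinate of $\lambda$. The result is a point $p\in\Gamma$ with $p\le(1+K^2/m)\lambda$. Put $g^\lambda_k(x)=\min\{c^p_k(x),m\}$. Positive entries of $p$ are at least $1/m$, so $p^Tg^\lambda(x)\ge\tau$ still holds. Therefore

$$0\le g^\lambda(x)\le m\mathbf 1,\qquad\lambda^Tg^\lambda(x)\ge\tau':=1-\frac{K^2+1}m.\tag{3}$$

Since $g^\lambda\le c^p$, Lemma 2 also applies to averages of these vectors.

A *query* asks whether an affine function of $x$ is nonnegative or negative. A *region* is a nonempty set consisting of all points of $\mathcal X$ that gave the same answers so far. After $2K$ queries, a given $g^\lambda$ is affine on the region.

Let $H$ be the affine hull of $\Delta$. A *cut* on a region is a half-space

$$\{\mu\in H:\ u(x)^T(\mu-\lambda)\le0\},$$

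where $\lambda\in H$ is fixed, $u$ is affine on the region, and $u(x)$ is never a multiple of $\mathbf 1$. We allow two types:

- (a) $u=-e^k$ and $\lambda_k\le0$, in which case the cut contains $\Delta$;
- (b) $\lambda\in\Delta$ and $u=g^\lambda$.

The intersection of a family $A$ of cuts is denoted by $P_A(x)$. The family is *rounded* if one ellipsoid $E\subset H$ satisfies $E\subseteq P_A(x)\subseteq2rE$ for all $x$ in the region. Put $\rho=\frac12(2r)^{-r}$ and $R=\lceil2(48r)^r/\rho\rceil$.

**Lemma 4** (Localization step) *Suppose that a region carries a rounded family $A$ of at most $R$ cuts. A number of queries depending only on $K$ divides it into regions on each of which one of the following holds:*

1. *$g^\lambda(x)\ge\tau'\mathbf 1$ for a fixed $\lambda\in\Delta$ and all $x$;*
2. *there is a rounded family $A'$ of at most $R$ cuts with $\operatorname{vol}P_{A'}(x)\le(1-\rho/4)\operatorname{vol}P_A(x)$ for all $x$.*

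*Proof* Use affine coordinates $w$ on $H$ in which $E=B(0,1)$.

*Adding a cut.* Let $\lambda$ be the center of $E$. If $\lambda\in\Delta$, take $u=g^\lambda$ and make it affine by $2K$ queries. Otherwise, take $u=-e^k$ with $\lambda_k<0$. The new inequality reads $a^0(x)^Tw\le0$, with $a^0$ affine. Test whether $a^0(x)=0$. If so, $g^\lambda(x)$ is a multiple of $\mathbf 1$, and the first alternative follows from (3). If not, let $A^+$ be $A$ together with the new cut.

*Learning the cuts.* Find by queries an entry of $a^0$ of largest absolute value, and its sign. Then $b_0=\|a^0\|_\infty$ is affine and positive. Each old cut reads $a^i(x)^Tw\le b_i(x)$ with affine data, and $0<\|a^i\|\le b_i$ because the cut contains $E$.

All vectors $\nu^i=a^i/b_i$ thus lie in $[-1,1]^r$, and comparing one of their entries with a constant is a query. Given $\eta\in(0,1/2]$, a number of queries depending only on $K$ and $\eta$ confines each $\nu^i(x)$ to a set of diameter $\eta$.

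Fix a point $x^\circ$ of the resulting region. The polytope $P^+=P_{A^+}(x^\circ)$ contains one half of $E$ and misses the other. Hence $\operatorname{vol}P^+\le(1-\rho)\operatorname{vol}P_A(x^\circ)$. With $z=-\nu^0(x^\circ)/(2\|\nu^0(x^\circ)\|)$, we also have

$$B(z,1/2)\subseteq P^+\subseteq B(z,3r).$$

*Removing a cut.* If $|A^+|\le R$, put $A'=A^+$. Otherwise, let $P_i$ be the polyhedron obtained from $P^+$ by removing cut $i$. The sets $(P_i\setminus P^+)\cap B(z,6r)$ are pairwise disjoint. One of them therefore has volume at most

$$\frac{(6r)^r}{R}\operatorname{vol}E\le\frac\rho2\,8^{-r}\operatorname{vol}E.$$

Remove that cut to form $A'$. Suppose that $P_i$ contains a point $w$ at distance $6r$ from $z$. By convexity, it contains the ball of radius $1/8$ centered at $z+\frac34(w-z)$. This ball lies in $B(z,6r)\setminus P^+$, which contradicts the volume bound. In both cases, we conclude that

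$$P_{A'}(x^\circ)\subseteq B(z,6r),\qquad\operatorname{vol}P_{A'}(x^\circ)\le(1-\rho/2)\operatorname{vol}P_A(x^\circ).\tag{4}$$

*Passing from $x^\circ$ to $x$.* The old cuts read $(\nu^i)^Tw\le1$ and the new one reads $(\nu^0)^Tw\le0$. Their slacks at $z$ are at least $1/2$ for $x^\circ$, and hence at least $1/4$ for every $x$ in the region. After division by its slack, each cut becomes $\tilde\nu^i(x)^T(w-z)\le1$. Here $\|\tilde\nu^i(x)-\tilde\nu^i(x^\circ)\|\le C\eta$, with $C$ depending only on $r$.

Let $J$ be $A$ or $A'$. Since $P_J(x^\circ)\subseteq B(z,6r)$, the gauge $w\mapsto\max_{i\in J}\tilde\nu^i(x^\circ)^Tw$ is at least $\|w\|/(6r)$. Replacing $x^\circ$ by $x$ therefore multiplies it by a factor within $1\pm6rC\eta$. For any prescribed $t>1$, a sufficiently small $\eta$, depending only on $r$ and $t$, gives

$$t^{-1}\big(P_J(x^\circ)-z\big)\subseteq P_J(x)-z\subseteq t\big(P_J(x^\circ)-z\big).\tag{5}$$

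Choose $t$ such that $t^2\le3/2$ and $t^{2r}(1-\rho/2)\le1-\rho/4$. The volume claim follows from (4) and (5).

Finally, put $P'=z+t^{-1}(P_{A'}(x^\circ)-z)$. By Theorem 3, some ellipsoid $E'$ satisfies $E'\subseteq P'\subseteq rE'$. Since $z\in P'$, inclusion (5) yields

$$E'\subseteq P_{A'}(x)\subseteq z+t^2(P'-z)\subseteq(2t^2-1)rE'\subseteq2rE'.$$

Thus $A'$ is rounded. □

**Proposition 4** (Dimension-free trees) *For every $K$, there is a constant $\gamma_K$ such that every instance with $K$ modes satisfies $N_{\rm tree}(\varepsilon)\le(2/\varepsilon)^{\gamma_K}$.*

*Proof* Take $m=\lceil(K^2+3)/\varepsilon\rceil$. The $K$ facets of $\Delta$ form a rounded family of cuts of type (a). Apply Lemma 4 repeatedly, and stop on any region where its first alternative occurs. On the other regions, after $O_K(\log m)$ steps, we have

$$\operatorname{vol}P_A(x)<m^{-2r}\operatorname{vol}\Delta .$$

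We claim that, for each $\mu\in\Delta$, some cut of type (b) in $A$ satisfies $\mu^Tg^\lambda(x)\ge\tau'-1/m$. Otherwise, by (3), every point $\mu'$ of $(1-m^{-2})\mu+m^{-2}\Delta$ satisfies $\mu'^Tg^\lambda(x)<\tau'\le\lambda^Tg^\lambda(x)$ for all such cuts. This small simplex then lies in $P_A(x)$, which contradicts the volume bound.

The vectors $g^\lambda$ in $A$ have at most $RK$ entries in total. Bisection with $O_K(\log m)$ further queries gives constant vectors $\hat g^\lambda$ such that $g^\lambda(x)-\frac1m\mathbf 1\le\hat g^\lambda\le g^\lambda(x)$ on the region. By the claim and Theorem 1, some probability vector $\theta$ satisfies $\sum_\lambda\theta_\lambda\hat g^\lambda\ge(\tau'-2/m)\mathbf 1$.

On every final region, a fixed average of the vectors $g^\lambda(x)$ is therefore at least $(1-\varepsilon)\mathbf 1$. By continuity this holds on the closure, which is fathomed by Lemma 2.

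Omit the queries whose answer is constant on the current region. Since $\mathcal X$ is closed and convex and regions are nonempty, the closure of a region is obtained by making its strict inequalities weak. The closures thus form a tree as defined in Section 2.1, of depth $O_K(\log(2/\varepsilon))$. □

## 4 Worst-case instances

Proposition 2 uses two grids, one for the weights of the modes and one for the weights of the scenarios. Each contributes $K-1$ to the exponent. We now show that both contributions are needed. We construct instances in which a scenario must match $2(K-1)$ separate features of $x$ in order to serve it.

### 4.1 Instance generation

A *kernel of order $\alpha\in[0,1]$* consists of a compact metric space $\Omega$ and continuous maps $\beta:\Omega\to[0,1]$ and $U,V:\Omega\to\mathbb R^D$. We require that $M(b,a)=U(b)^TV(a)$ satisfy

$$|M(b,a)|\le\tfrac32,\qquad\big(\beta(b)-\beta(a)\big)M(b,a)\ge\tfrac12\,|\beta(b)-\beta(a)|^{1+\alpha}\tag{6}$$

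for all $a,b\in\Omega$. The kernel is *ε-dense* if every point of $[0,1]$ is within ε of $\beta(\Omega)$.

Given a kernel, define

$$\mathcal X=\Big([-\tfrac14,\tfrac14]\times\operatorname{conv}V(\Omega)\Big)^r,\qquad\Xi=\Big(\operatorname{conv}\big\{(\beta(b),\,U(b),\,\beta(b)U(b)):b\in\Omega\big\}\Big)^r .$$

We write $x=(s_i,z_i)_{i\in[r]}$ and $\xi=(\xi_i^0,\xi_i^1,\xi_i^2)_{i\in[r]}$. The binary recourse is $y\in\{0,1\}^r$ with $\sum_iy_i\le1$, so there are $K$ modes. The cost is $2r+F(x,\xi,y)$, where

$$F(x,\xi,\lambda)=\sum_{i=1}^r\Big[\lambda_i\big(s_i+(\xi_i^1)^Tz_i\big)-\xi_i^0s_i-(\xi_i^2)^Tz_i\Big].$$

The products $y_is_i$ and $y_iz_i$ are represented exactly by continuous recourse variables and linear constraints. The cost is then affine in the decisions and affine in $\xi$.

Each block of $\xi$ is the mean of a finitely supported distribution on $\Omega$. Writing $\mathbb E_i$ for the expectation over $b$ under the $i$-th distribution, we have

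$$F(x,\xi,\lambda)=\sum_{i=1}^r\mathbb E_i\Big[\big(\lambda_i-\beta(b)\big)\big(s_i+U(b)^Tz_i\big)\Big].\tag{7}$$

The second factor has absolute value at most $7/4$. Hence the cost is positive, and Assumptions 1–3 hold. Let $\Lambda=\operatorname{conv}\{0,e^1,\dots,e^r\}\subset\mathbb R^r$. Since $F$ is affine in $\lambda$,

$$Q(x,\xi)=2r+\min_{\lambda\in\Lambda}F(x,\xi,\lambda).$$

### 4.2 Counting scenarios

**Lemma 5** (Separated decisions) *The instance built from an ε-dense kernel of order $\alpha$ satisfies*

$$N_{\rm scen}(\varepsilon)\ge(144r^2)^{-2r}\,\varepsilon^{-2r/(1+\alpha)}.$$

*Proof* Put $\omega=\varepsilon^{1/(1+\alpha)}\ge\varepsilon$. We may assume $\varepsilon\le1/(16r)$, as otherwise the claimed bound is below one.

For any $\lambda\in\Lambda$, choose point masses at elements $b_i$ with $|\beta(b_i)-\lambda_i|\le\varepsilon$. By (7), the resulting scenario gives $F\ge-2r\varepsilon$. Exchanging $\max_\xi$ and $\min_\lambda$ for each $x$ (Theorem 1), we obtain $v^*\ge2r(1-\varepsilon)$. Consequently, if $\xi$ serves $x$, then

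$$F(x,\xi,\lambda)\ge-4r\varepsilon\qquad\forall\lambda\in\Lambda.\tag{8}$$

Consider a decision $x=(s_i,V(a_i))_{i\in[r]}$ with $\beta(a_i)\in[\frac1{4r},\frac1{2r}]$ and $|s_i|\le\omega^\alpha/4$. Let $\xi$ serve it, and put $\lambda^a=(\beta(a_i))_i\in\Lambda$. For $t=|\beta(b)-\beta(a_i)|$, condition (6) and the inequality $\omega^\alpha t\le\omega^{1+\alpha}+t^{1+\alpha}$ give

$$\big(\beta(a_i)-\beta(b)\big)\big(s_i+M(b,a_i)\big)\le\tfrac14\omega^\alpha t-\tfrac12t^{1+\alpha}\le\tfrac14\varepsilon-\tfrac14t^{1+\alpha}.$$

Hence

$$F(x,\xi,\lambda^a)\le\frac{r\varepsilon}4-\frac14\sum_i\mathbb E_i|\beta(b)-\beta(a_i)|^{1+\alpha}.\tag{9}$$

By (8), the sum in (9) is at most $17r\varepsilon$. Jensen's inequality then gives

$$|\xi_i^0-\beta(a_i)|\le(17r\varepsilon)^{1/(1+\alpha)}\le17r\omega\qquad\forall i.\tag{10}$$

The points $\lambda^a\pm e^i/(4r)$ also lie in $\Lambda$. Comparing (8) at these points with (9) bounds the slope of $F$ in $\lambda_i$:

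$$\big|s_i+(\xi_i^1)^TV(a_i)\big|\le4r\Big(4r\varepsilon+\frac{r\varepsilon}4\Big)=17r^2\varepsilon\qquad\forall i.\tag{11}$$

We now select the decisions. Place points at spacing $37r\omega$ in the interval $[\frac1{4r}+\varepsilon,\frac1{2r}-\varepsilon]$, whose length is at least $1/(8r)$. Move each of them by at most ε into $\beta(\Omega)$. This gives at least $1/(296r^2\omega)$ choices for each $a_i$, whose values under $\beta$ are at least $35r\omega$ apart. Likewise, spacing $35r^2\varepsilon$ in $[-\omega^\alpha/4,\omega^\alpha/4]$ gives at least $1/(70r^2\omega)$ choices for each $s_i$.

If one scenario serves two of the resulting decisions, they have the same $a_i$ by (10), and then the same $s_i$ by (11). Each decision therefore needs its own scenario. Since $296\cdot70\le144^2$, there are at least $(144r^2\omega)^{-2r}$ of them. □

### 4.3 Two families of instances

**Proposition 5** (Linear instances) *For every $K\ge2$ and every ε, there is a mixed-integer linear instance with $K$ modes, polytopes $\mathcal X$ and $\Xi$, and $n,d=O(K/\varepsilon)$, such that*

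$$N_{\rm scen}(\varepsilon)\ge\big(144(K-1)^2\varepsilon\big)^{-2(K-1)}.$$

*Proof* Let $m=\lceil1/\varepsilon\rceil$, $\Omega=\{0,1/m,\dots,1\}$ and $\beta(b)=b$. Let $V(a)$ be the unit vector of $\mathbb R^\Omega$ indexed by $a$, and let $U(b)=(\operatorname{sgn}(b-a))_{a\in\Omega}$. Then $M(b,a)=\operatorname{sgn}(b-a)$, so this is an ε-dense kernel of order 0. Apply Lemma 5. □

The dimension of these instances grows as ε decreases. A self-similar kernel avoids this at an arbitrarily small loss in the exponent. Its form is inspired by the vertical curves in the Heisenberg group constructed in Antonelli and Young (2024).

**Proposition 6** (Fixed instances) *For every $K\ge2$ and $\alpha\in(0,1]$, there is one instance with $K$ modes, compact convex sets $\mathcal X$ and $\Xi$, and mixed-integer linear recourse, such that for all ε*

$$N_{\rm scen}(\varepsilon)\ge(144r^2)^{-2r}\,\varepsilon^{-2(K-1)/(1+\alpha)}.$$

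*Proof* Choose an integer $q$ with $q^\alpha\ge100$. Let $\Omega$ be the set of sequences $b=(b_l)_{l\ge0}$ with entries in $\{0,\dots,q-1\}$, with the product topology. The map $\beta(b)=\sum_lb_lq^{-l-1}$ is continuous and onto $[0,1]$. Define

$$\psi(a)=\sum_{l<l'}10^{-l-l'}\operatorname{sgn}(a_l-a_{l'}),$$

$$M(b,a)=\sum_{l,l'}10^{-l-l'}\operatorname{sgn}(b_l-a_{l'})+\psi(b)-\psi(a).$$

The double sum in $M$ equals

$$\sum_{i=0}^{q-1}\Big(\sum_l10^{-l}\operatorname{sgn}(b_l-i)\Big)\Big(\sum_{l':\,a_{l'}=i}10^{-l'}\Big).$$

Hence $M(b,a)=U(b)^TV(a)$ for continuous maps $U,V$ into $\mathbb R^{q+2}$.

To check (6), group the terms of $M$ by the pair $(l,l')$. By antisymmetry of the sign function, the coefficient of $10^{-l-l'}$ can be written as

$$\begin{cases}\operatorname{sgn}(b_l-a_{l'})-\operatorname{sgn}(a_l-a_{l'})&\text{if }l<l',\\ \operatorname{sgn}(b_l-a_{l'})-\operatorname{sgn}(b_l-b_{l'})&\text{if }l\ge l'.\end{cases}$$

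In particular, $M(a,a)=0$. For $b\ne a$, let $j$ be the first index at which they differ. All coefficients with $\min\{l,l'\}<j$ vanish, and the pair $(j,j)$ contributes $100^{-j}\operatorname{sgn}(b_j-a_j)$. The remaining pairs contribute, in absolute value, at most

$$2\big((10/9)^2-1\big)100^{-j}<\tfrac12\,100^{-j}.$$

Thus $|M(b,a)|\le3/2$ and $\operatorname{sgn}(b_j-a_j)M(b,a)\ge\frac12100^{-j}$.

The difference $\beta(b)-\beta(a)$ is zero or has the sign of $b_j-a_j$. Moreover, $|\beta(b)-\beta(a)|^\alpha\le q^{-\alpha j}\le100^{-j}$. This proves (6). The kernel is ε-dense for every ε, and Lemma 5 applies. □

Combining Propositions 2, 3, 5 and 6 answers the question of the introduction.

**Corollary 1** (Exact exponent) *Fix $K\ge2$ and consider all instances with $K$ modes.*

1. *The largest values of $N_{\rm cov}(\varepsilon)$ and of $N_{\rm scen}(\varepsilon)$ are $\Theta_K(\varepsilon^{-2(K-1)})$.*
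2. *The supremum, over fixed instances, of $\limsup_{\varepsilon\to0}\log N_{\rm cov}(\varepsilon)/\log(1/\varepsilon)$ is $2(K-1)$.*
3. *For $K=2$, both statements also hold for $N_{\rm tree}$.*

*Remark 3* When $K=2^b$, the instances above need only $b$ binary variables. Let $y$ range over $\Lambda$, and require $\sum_iy_i\chi^i$ to be binary, where $\chi^1,\dots,\chi^r$ are the nonzero vertices of $[0,1]^b$. This forces $y$ to be a vertex of $\Lambda$. The exact exponent of $N_{\rm cov}$ with $b$ binary recourse variables is therefore $2^{b+1}-2$.

*Remark 4* By Remark 2, the $O_K(\varepsilon^{-(K-1)})$ convex problems (W$_p$) already determine $v^*$ within the tolerance. Certifying the same gap with the hull relaxation and first-stage branching can require the square of that number of leaves, however the disjunctions are chosen.

## 5 Conclusion

We studied how many leaves the hull relaxation of (2SRO) needs when the first stage is continuous and the costs are nonnegative. For a fixed number $K$ of modes, the exponential dependence on the first-stage dimension comes from the use of boxes. Disjunctions built from the prices of a few convex problems remove it, even when the worst-case cost is discontinuous. The remaining cost is of order $\varepsilon^{-2(K-1)}$ in the worst case, and no way of dividing the first-stage set can improve on it.

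Two questions remain open. For binary trees with $K\ge3$, we only know that the best exponent is finite and at least $2(K-1)$. In addition, our construction enumerates weights on all modes. It would be useful to know whether comparable disjunctions can be obtained from the columns generated at a node.

## Appendix A Recalls of classical results

**Theorem 1** (Sion (1958)) *Let $Z$ and $W$ be nonempty convex subsets of Euclidean spaces, at least one of them compact. Let $L:Z\times W\to\mathbb R$ be continuous, convex in $z$ and concave in $w$. Then $\inf_z\sup_wL=\sup_w\inf_zL$, the common value being possibly infinite.*

**Theorem 2** (Edgewise subdivision, see Edelsbrunner and Grayson (2000)) *The simplex $\Delta$ has a triangulation into $m^{K-1}$ simplices with vertices in $\Delta\cap\frac1m\mathbb Z^K$, in which two vertices of the same simplex differ by at most $1/m$ in each coordinate.*

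In the coordinates $m(\lambda_1+\dots+\lambda_j)$, $j\in[K-1]$, this is the standard triangulation of the integer grid. Two vertices of a simplex differ there by a 0/1 vector up to sign, which gives the last property.

**Theorem 3** (John (1948)) *Every convex body $P\subset\mathbb R^r$ contains an ellipsoid $E$ such that $P\subseteq rE$.*
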